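\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Radius-Dependent Rademacher Bounds\\ for Neighborhood Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a universal constant, the worst-case empirical Rademacher complexity of the Multi-Task Multiple Kernel Learning (MT-MKL) classes of Yousefi et al., whose kernel matrices are confined to a Frobenius neighborhood of given, possibly indefinite, matrices. Consider $T$ tasks, $n$ samples per task, $M$ base kernels and a neighborhood of relative radius $\varepsilon$. We prove that learning the kernel increases the complexity by a factor of order at most $(1+\min\{n,\,n\varepsilon,\,\log(1+\varepsilon\sqrt M)\})^{1/2}$, and that this order is attained for all $n$, $T$, $\varepsilon$ and $M\ge2$. Earlier bounds have $\varepsilon\sqrt M$ or $\log(MT)$ in place of the logarithm. The base kernels may be arbitrarily correlated. The result rests on a new inequality for a second-order Rademacher chaos indexed by the intersection of a polytope and a Frobenius ball.
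\end{abstract}

\section{Introduction}
\label{sec:intro}

Multi-Task Learning (MTL) trains several related predictors together, so that each can profit from the data of the others \cite{Caruana}. In kernel-based models, the kernel of each task is often learned as a non-negative combination of $M$ base kernels, an approach known as Multiple Kernel Learning (MKL) \cite{Lanckriet,Kloft}. Information is then exchanged by sharing all or part of the combination weights among the tasks \cite{Tang}.

The statistical cost of learning the weights is well understood when they are constrained by a norm. For normalized kernels, \cite{Cortes2010} gives Rademacher bounds of order $\sqrt{\log M/n}$ under an $L_1$ constraint, and of order $\sqrt{p^*M^{1/p^*}/n}$ under an $L_p$ constraint with conjugate exponent $p^*$. In \cite{Maurer}, the factor multiplying $\log M$ is reduced from the trace of a base kernel matrix to its largest eigenvalue. The connection between kernel learning and second-order Rademacher chaos is developed in \cite{Ying}. Local complexities, which restrict the variance of the predictor rather than the position of the kernel, are studied in \cite{KloftBlanchard} for MKL and in \cite{Yousefi2018} for MTL.

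A different kind of constraint comes from kernel alignment \cite{Cortes2012}. Yousefi, Li, Mollaghasemi, Anagnostopoulos and Georgiopoulos \cite{Yousefi2017} require the learned kernel matrices to be close, in Frobenius norm, to neighborhood-defining matrices. Their main theorem bounds the Rademacher complexity of the resulting class. That bound benefits from a small neighborhood, but it is polynomial in $M$. The $L_1$ bound is logarithmic in $M$, but it sees the neighborhood only through the largest trace in it. The two are not easily reconciled, because for correlated base kernels a small neighborhood can contain weight vectors that are very far apart.

In this paper we obtain both advantages at once. The radius and the number of kernels enter our bound through $\log(1+\varepsilon\sqrt M)$, where $\varepsilon$ is the radius per task divided by the trace per task. We also prove a matching lower bound over the whole range of the parameters.

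The closest earlier result of this form concerns linear Gaussian processes. Bellec \cite{Bellec}, extending work on the $\ell_1$-ball \cite{Gordon}, bounds the Gaussian width of the intersection of an arbitrary polytope with a Euclidean ball. Our process is quadratic and has only sub-exponential increments, for which his counting argument loses a polynomial factor. Chaining bounds for chaos, such as those of \cite{Krahmer}, leave chaining functionals of the index set to be estimated. We use a rank argument instead, together with a dimension-free weak-type inequality of Chen, Chewi, Lu and Zhang \cite{Chen}, which builds on the obstacle method of Ouyang, Spector and Stockdale \cite{Ouyang}.

Section~\ref{sec:model} describes the hypothesis class. Section~\ref{sec:rad} states the upper and lower bounds, and Section~\ref{sec:chaos} states the chaos inequality behind them. Section~\ref{sec:comp} compares the result with earlier bounds, and Section~\ref{sec:concl} concludes. All proofs are collected in the Supplementary Materials.

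We write vectors and matrices in bold, and a prime indicates a transpose. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\vect$ stacks the columns of a matrix. Logarithms are natural.

\section{Multi-Task Classes Defined by Kernel Neighborhoods}
\label{sec:model}

Each task $t=1,\dots,T$ has inputs $x_t^1,\dots,x_t^n$, and we put $N:=nT$. Let $k_1,\dots,k_M$ be positive semi-definite (PSD) kernels, and let $\bs K_t^m$ be the kernel matrix of $k_m$ on the inputs of task $t$. Task $t$ uses the kernel $\sum_m\theta_t^mk_m$, with feature space $\mathcal H_t$, feature map $\phi_t$ and kernel matrix $\bs K_t:=\sum_m\theta_t^m\bs K_t^m$. The weights are $\bs\theta_t=\bs\mu+\bs\lambda_t$, where the shared part $\bs\mu$ and the task-specific parts $\bs\lambda_t$ are non-negative. Given symmetric matrices $\hat{\bs K}_1,\dots,\hat{\bs K}_T$, which need not be PSD, the class of \cite{Yousefi2017} is
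\begin{equation}
\label{eq:class}
\mathcal F:=\Big\{\big(\langle \bs w_t,\phi_t(\cdot)\rangle_{\mathcal H_t}\big)_{t=1}^T:\ \sum_{t=1}^T\|\bs w_t\|_{\mathcal H_t}^2\le R,\ \ \sum_{t=1}^T\|\bs K_t-\hat{\bs K}_t\|_F^2\le\rho\Big\}.
\end{equation}
Offsets are left out, as they are in the proof given there, since unconstrained offsets make the complexity infinite. With $\bs\sigma=(\sigma_t^i)$ uniform on $\{\pm1\}^N$, the empirical Rademacher complexity is
\[
\Rad(\mathcal F):=\frac1{nT}\,\E\sup_{\bs f\in\mathcal F}\sum_{t=1}^T\sum_{i=1}^n\sigma_t^if_t(x_t^i).
\]

It is convenient to work with the block-diagonal matrices $\bs K:=\diag(\bs K_1,\dots,\bs K_T)$ and $\hat{\bs K}:=\diag(\hat{\bs K}_1,\dots,\hat{\bs K}_T)$. Since $\bs\mu=\bs 0$ is allowed, the $\theta_t^m$ range over all non-negative values, and $\bs K$ ranges over a closed convex cone $\mathcal C$ with at most $MT$ generators. Let $D\le MT$ be the dimension of its linear span. The feasible matrices form the set
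\[
\mathcal K:=\{\bs K\in\mathcal C:\|\bs K-\hat{\bs K}\|_F^2\le\rho\},
\]
which we assume contains a non-zero matrix. Let $\bs K_0$ be the point of $\mathcal C$ nearest to $\hat{\bs K}$, and let $\rho_0:=\|\bs K_0-\hat{\bs K}\|_F^2$. We describe the neighborhood by its largest trace, its effective radius and its relative radius:
\begin{equation}
\label{eq:param}
\tau:=\max_{\bs K\in\mathcal K}\tr\bs K,\qquad r:=\min\{\sqrt{\rho-\rho_0},\,\tau\},\qquad \varepsilon:=\frac{r/\sqrt T}{\tau/T}\in[0,\sqrt T].
\end{equation}
Each of $\tau$ and $\rho_0$ is the value of one convex program in the weights.

\section{Rademacher Complexity}
\label{sec:rad}

A single kernel matrix of trace $\tau$ gives a class of complexity about $\sqrt{R\tau}/(nT)$. For normalized kernels whose weights sum to about one in each task, $\tau$ is about $nT$, and this is the usual rate $\sqrt{R/(nT)}$. Our main result bounds the additional cost of searching the neighborhood.

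\begin{theorem}
\label{thm:main}
For arbitrary PSD base kernels and arbitrary symmetric neighborhood-defining matrices, the class \eqref{eq:class} satisfies
\begin{equation}
\label{eq:main}
\frac{\sqrt{R\tau/2}}{nT}\le\Rad(\mathcal F)\le\frac{\sqrt R}{nT}\left(\tau+\min\Big\{n\tau,\ nr\sqrt T,\ r\sqrt{2D},\ 4\pi\tau\log\Big(1+\frac{r\sqrt{MT}}{\tau}\Big)\Big\}\right)^{1/2}.
\end{equation}
In particular,
\begin{equation}
\label{eq:rate}
\Rad(\mathcal F)\le2\sqrt\pi\,\frac{\sqrt{R\tau(1+\Lambda)}}{nT},\qquad\text{where}\quad\Lambda:=\min\big\{n,\ n\varepsilon,\ \log(1+\varepsilon\sqrt M)\big\}.
\end{equation}
\end{theorem}

The first three terms of the minimum in \eqref{eq:main} are elementary, and the logarithmic term is the new ingredient. The next theorem shows that no bound in terms of $n$, $M$, $T$, $R$, $\tau$ and $r$ can improve on \eqref{eq:rate} by more than a factor $10\sqrt\pi<18$.

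\begin{theorem}
\label{thm:lower}
Let $n,T\ge1$ and $M\ge2$ be integers, and let $\tau>0$ and $0\le r\le\tau$. There exist inputs, base kernels with $k_m(x,x)=1$, matrices $\hat{\bs K}_t$ and a number $\rho$ for which the quantities in \eqref{eq:param} take exactly the prescribed values and
\[
\Rad(\mathcal F)\ge\frac15\,\frac{\sqrt{R\tau(1+\Lambda)}}{nT}.
\]
\end{theorem}

Note that the proof of Theorem~\ref{thm:main} uses only that $\mathcal K$ is a compact subset of $\mathcal C$, with largest trace $\tau$, contained in a Frobenius ball of radius $r$. It therefore also covers further constraints on $\bs\mu$ and $\bs\lambda_t$. Likewise, when $\hat{\bs K}$ is learned from a compact family, it covers the union of the corresponding neighborhoods, with $\tau$ and $r$ computed for that union.

\section{The New Chaos Inequality}
\label{sec:chaos}

\subsection{Formulation}

The logarithmic term in \eqref{eq:main} comes from the following inequality, which does not require the matrices to be PSD.

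\begin{theorem}
\label{thm:chaos}
Let $\bs B_1,\dots,\bs B_q$ be symmetric $N\times N$ matrices with $\|\bs B_j\|_F\le1$, and write $\bs B_{\bs z}:=\sum_jz_j\bs B_j$. Let $\mathcal Z\subset[0,\infty)^q$ be non-empty and compact. Suppose that, for some $\nu>0$, $r\ge0$ and some fixed matrix $\bs C$,
\[
\|\bs z\|_1\le\nu\quad\text{and}\quad\|\bs B_{\bs z}-\bs C\|_F\le r\qquad\text{for all }\bs z\in\mathcal Z.
\]
Then
\begin{equation}
\label{eq:chaos}
\E\max_{\bs z\in\mathcal Z}\big(\bs\sigma'\bs B_{\bs z}\bs\sigma-\tr\bs B_{\bs z}\big)\le4\pi\nu\log\Big(1+\frac{r\sqrt q}{\nu}\Big).
\end{equation}
\end{theorem}

We apply it with $\nu=\tau$. One may also take for $\nu$ the largest feasible value of $\sum_{t,m}\theta_t^m\|\bs K_t^m\|_F$, which is much smaller than $\tau$ for kernels of high effective rank.

\subsection{Method}

In the linear Gaussian case \cite{Bellec}, Maurey's empirical method replaces each point of the polytope by an average of $k\approx\nu^2/r^2$ vertices. A union bound then gives the order $r\sqrt{k\log(eq/k)}\approx\nu\sqrt{\log(eq/k)}$. With sub-exponential tails the same steps give $rk\log(eq/k)$, which exceeds \eqref{eq:chaos} by a factor of order $\nu/r$.

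We avoid the union bound altogether. We regard the maximizing weights $z_j$ as functions of a Gaussian vector, and apply the second-order Gaussian Riesz transform to each of them. This turns the left side of \eqref{eq:chaos} into the expected trace of a sum of $q$ rank-one matrices. Because the transform is linear, it preserves all cancellations among the $\bs B_j$, so the Frobenius norm of that sum is controlled by $r$. Because it is of weak type $(1,1)$, only a few summands are large. These have low total rank, and on their range the trace is controlled by the Frobenius norm. The other summands produce the logarithm. Passing from sparsity to the rank of a matrix of derivatives is in the spirit of the partial derivative method of \cite{Nisan}.

\section{Comparisons}
\label{sec:comp}

\subsection{Earlier Bounds}
\label{sec:earlier}

Let $\bs V$ be the matrix of the linear map $(\bs\mu,\bs\lambda_1,\dots,\bs\lambda_T)\mapsto\vect\bs K$. Put $\bs A:=\bs V'\bs V$, $\bs b:=2\bs V'\vect\hat{\bs K}$, $c:=\|\hat{\bs K}\|_F^2$ and $\bs d:=\bs V'\vect\bs I$. The bound in Theorem~1 of \cite{Yousefi2017} is
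\begin{equation}
\label{eq:old}
\mathfrak B:=\frac1n\sqrt{\frac R{2T}}\Big(\bs d'\bs A^\dagger\bs b+\frac12\big[\bs d'\bs A^\dagger\bs d+2\tr(\bs V\bs A^\dagger\bs V')+\bs b'\bs A^\dagger\bs b+4(\rho-c)\big]\Big)^{1/2}.
\end{equation}
It is stated there with $\bs A^{-1}$. We use the pseudo-inverse because $\bs A$ is always singular: adding a vector to $\bs\mu$ and subtracting it from every $\bs\lambda_t$ leaves $\bs K$ unchanged.

Proposition~\ref{prop:old}, in the Supplementary Materials, shows that the upper bound in \eqref{eq:main} is at most $\sqrt{2/T}\,\mathfrak B$ for every instance. The factor $\sqrt T$ is lost in \cite{Yousefi2017} when the joint constraint on the $\bs w_t$ is relaxed, and removing it is routine. The substantial difference lies in the dependence on $\varepsilon$ and $M$. Write each bound as $\sqrt{R\tau\Gamma}/(nT)$, and suppose for simplicity that $D=MT$. The orders of $\Gamma$ are then as follows.

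\begin{center}
\begin{tabular}{ll}
\hline
Bound & Order of $\Gamma$\\
\hline
Bound \eqref{eq:old} of \cite{Yousefi2017} & at least $T(1+\varepsilon\sqrt M)$\\
The same, with the factor $\sqrt T$ removed & at least $1+\varepsilon\sqrt M$\\
$L_1$ bound of \cite{Cortes2010}, applied to the $MT$ generators of $\mathcal C$ & $1+\log(MT)$\\
Theorem~\ref{thm:main} & at most $1+\log(1+\varepsilon\sqrt M)$\\
\hline
\end{tabular}
\end{center}

Since $\varepsilon\le\sqrt T$, the last entry is never of larger order than the others. When $\varepsilon\sqrt M\approx\log(MT)$, it is exponentially smaller than all of them. The bound of \cite{Maurer} uses the spectra of the base kernels, and can be smaller than ours for particular kernels of high effective rank. For kernels of bounded effective rank, it has the order of the $L_1$ bound.

\subsection{An Example}

Let $T=1$ and let $n$ be a power of $4$. There are $n/2$ Hadamard matrices of order $n$ such that columns of different matrices have inner product $\pm\sqrt n$ \cite{Calderbank}. Take as base kernel matrices the $M=n^2/2$ matrices $\bs h\bs h'$, where $\bs h$ runs over all these columns. Let $\hat{\bs K}=\bs I$ and $\rho=\log^2n$.

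Weights $1/n$ on the columns of any one Hadamard matrix give $\bs K=\bs I$. Hence $r=\log n$ and $\tau=n+\sqrt n\log n$. The matrices $\bs h\bs h'-\bs I$ coming from different Hadamard matrices are orthogonal, so $D=1+n(n-1)/2$. Theorem~\ref{thm:main} yields
\[
\Rad(\mathcal F)=O\big(\sqrt{R\log\log n/n}\big).
\]
Each of the earlier bounds is at least of order $\sqrt{R\log n/n}$ here. For \eqref{eq:old}, this follows from Proposition~\ref{prop:old}, because $r\sqrt{2D}\sim n\log n$. For \cite{Maurer}, it holds because the base kernels have rank one. Finally, the feasible weights just described have $L_p$-norm $n^{-1/p^*}$. Enclosing the feasible set in an $L_p$-ball and applying \cite{Cortes2010} therefore gives a $\Gamma$ of order at least $p^*(n/2)^{1/p^*}\ge e\log(n/2)$, whatever the choice of $p$.

\section{Conclusions}
\label{sec:concl}

We have shown that the worst-case Rademacher complexity of MT-MKL with neighborhood kernels is of order $\sqrt{R\tau(1+\Lambda)}/(nT)$, for every sample size, number of tasks and radius, and for any number $M\ge2$ of kernels. Learning the kernel costs only a constant factor as long as $\varepsilon\sqrt M$ is bounded. Beyond that point, the squared cost grows at most logarithmically in $\varepsilon\sqrt M$, however strongly the base kernels are correlated. We have not determined the best constant in \eqref{eq:chaos}, nor whether the inequality has a version involving the operator norms of the $\bs B_j$.

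\appendix
\section*{Supplementary Materials}

Two lemmas are needed for Theorem~\ref{thm:chaos}. The first is the rank argument.

\begin{lemma}
\label{lem:trace}
Let $\bs J=\sum_{j=1}^q\bs v_j\bs y_j'$ be a square matrix, where $\|\bs v_j\|_2\le1$ for all $j$. For every $\delta>0$,
\[
\tr\bs J\le\frac{\|\bs J\|_F^2}{4\delta}+\sum_{j=1}^q\min\{\|\bs y_j\|_2,\delta\}.
\]
\end{lemma}

\begin{proof}
Let $I:=\{j:\|\bs y_j\|_2>\delta\}$, and let $\bs\Pi$ be the orthogonal projection onto the span of $\{\bs v_j:j\in I\}$. Since $\|\bs\Pi\|_F^2\le|I|$,
\[
\tr(\bs\Pi\bs J)\le\sqrt{|I|}\,\|\bs J\|_F\le\delta|I|+\frac{\|\bs J\|_F^2}{4\delta}.
\]
The projection $\bs I-\bs\Pi$ annihilates $\bs v_j$ for $j\in I$, so
\[
\tr\big((\bs I-\bs\Pi)\bs J\big)=\sum_{j\notin I}\bs y_j'(\bs I-\bs\Pi)\bs v_j\le\sum_{j\notin I}\|\bs y_j\|_2.
\]
Adding the two inequalities proves the lemma.
\end{proof}

For the second lemma, let $\bs g$ be a standard Gaussian vector in $\mathbb R^N$, with law $\gamma$. Let $\mathcal N:=-\Delta+\bs x'\nabla$ be the Ornstein--Uhlenbeck operator. If $u=\sum_{k\ge0}u_{(k)}$ is the expansion of $u\in L^2(\gamma)$ by Hermite degree, then $\mathcal Nu=\sum_kku_{(k)}$. The domain of $\mathcal N$ is the Sobolev space $W^{2,2}(\gamma)$, on which
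\begin{equation}
\label{eq:hess}
\E\|\nabla^2u\|_F^2=\sum_kk(k-1)\,\E u_{(k)}^2.
\end{equation}
The second-order Gaussian Riesz transform of $f\in L^2(\gamma)$ is the matrix-valued function
\[
\mathcal Sf:=\nabla^2\sum_{k\ge1}\frac{f_{(k)}}k.
\]
Parts (a) and (b) below are standard. The dimension-free weak-type bound (c) is due to Chen, Chewi, Lu and Zhang \cite[Proposition 3.1 and Theorem 3.3]{Chen}. For completeness we include a proof, which follows the obstacle method of \cite{Chen,Ouyang}.

\begin{lemma}
\label{lem:riesz}
Let $f\in L^2(\gamma)$. Then:
\begin{enumerate}
\item[(a)] $\E\,\mathcal Sf=\frac12\E[f(\bs g)(\bs g\bs g'-\bs I)]$;
\item[(b)] $\E\|\mathcal Sf\|_F^2\le\Var f$;
\item[(c)] if $f\ge0$, then $\Prob(\|\mathcal Sf\|_F>s)\le2\,\E f/s$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v:=\sum_{k\ge1}f_{(k)}/k$. Two Gaussian integrations by parts give $\E\nabla^2v=\E[v(\bs g)(\bs g\bs g'-\bs I)]$. The entries of $\bs g\bs g'-\bs I$ have Hermite degree two, and $v_{(2)}=f_{(2)}/2$. This proves (a). By \eqref{eq:hess}, $\E\|\mathcal Sf\|_F^2=\sum_{k\ge1}(1-1/k)\E f_{(k)}^2$, which proves (b).

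For (c), put $a:=\E f$. We may assume that $s>a$. On $W^{1,2}(\gamma)$, consider the continuous convex functional
\[
\Phi(u):=\tfrac12\E\|\nabla u\|_2^2+s\,\E|u|-\E[fu].
\]
The Gaussian Poincar\'e inequality gives
\[
\Phi(u)\ge\tfrac12\|\nabla u\|_{L^2}^2-\|f\|_{L^2}\|\nabla u\|_{L^2}+(s-a)|\E u|,
\]
so $\Phi$ is coercive and has a minimizer $u$. Since $\Phi(|u|)\le\Phi(u)$, we may take $u\ge0$. The optimality condition $0\in\partial\Phi(u)$ provides a function $h$, with $|h|\le s$ and with $h=s$ on $\{u>0\}$, such that
\[
\E[(\nabla u)'\nabla\psi]=\E[(f-h)\psi]\qquad\text{for all }\psi\in W^{1,2}(\gamma).
\]
Thus $u\in W^{2,2}(\gamma)$, $\mathcal Nu=f-h$ and $\E h=a$.

The gradient of a Sobolev function vanishes almost everywhere on the zero set of that function \cite[Lemma 7.7]{Gilbarg}. Applying this to $u$, and then to its partial derivatives, shows that $\nabla u$ and $\nabla^2u$ vanish almost everywhere on $\{u=0\}$. On that set we therefore have $\mathcal Nu=0$ and $h=f\ge0$. Consequently $0\le h\le s$ almost everywhere, which gives $\Prob(u>0)\le a/s$ and $\E h^2\le sa$.

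Finally, $\mathcal Sf=\mathcal Sh+\nabla^2u$, so $\mathcal Sf=\mathcal Sh$ almost everywhere on $\{u=0\}$. By (b) and Markov's inequality,
\[
\Prob(\|\mathcal Sf\|_F>s)\le\Prob(u>0)+\frac{\E h^2}{s^2}\le\frac{2a}s.\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:chaos}}

If $r=0$, both sides of \eqref{eq:chaos} vanish, so let $r>0$. Setting the diagonals of $\bs C$ and of all the $\bs B_j$ to zero preserves the hypotheses and leaves the left side of \eqref{eq:chaos} unchanged. We assume that this has been done, and denote the left side by $S$.

For each sign vector $\bs\sigma$, choose a maximizer $\bs z(\bs\sigma)\in\mathcal Z$. Realize $\bs\sigma$ as the vector of signs of $\bs g$, and define
\[
f_j(\bs g):=z_j(\bs\sigma),\qquad\bs B(\bs g):=\sum_{j=1}^qf_j(\bs g)\bs B_j,\qquad\bs J:=\sum_{j=1}^q\vect(\bs B_j)\vect(\mathcal Sf_j)'.
\]
The functions $f_j$ are non-negative and satisfy $\sum_jf_j\le\nu$.

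First, we compute the expected trace of $\bs J$. For $i\ne k$ we have $\E[g_ig_k\mid\bs\sigma]=\frac2\pi\sigma_i\sigma_k$. Since $\bs B(\bs g)$ has zero diagonal and depends only on $\bs\sigma$, Lemma~\ref{lem:riesz}(a) gives
\begin{equation}
\label{eq:trJ}
S=\frac\pi2\,\E\langle\bs B(\bs g),\bs g\bs g'-\bs I\rangle=\pi\sum_{j=1}^q\langle\bs B_j,\E\,\mathcal Sf_j\rangle=\pi\,\E\tr\bs J.
\end{equation}

Second, we bound the Frobenius norm of $\bs J$. Let $B_{ik}$ be the $(i,k)$ entry of $\bs B(\bs g)$, viewed as a function of $\bs g$. By linearity of $\mathcal S$, the row of $\bs J$ indexed by $(i,k)$ is $\vect(\mathcal SB_{ik})'$. Lemma~\ref{lem:riesz}(b) therefore gives
\begin{equation}
\label{eq:FJ}
\E\|\bs J\|_F^2\le\sum_{i,k}\Var B_{ik}\le\E\|\bs B(\bs g)-\bs C\|_F^2\le r^2.
\end{equation}

Third, by Lemma~\ref{lem:riesz}(c), for every $\delta>0$,
\begin{equation}
\label{eq:small}
\sum_{j=1}^q\E\min\{\|\mathcal Sf_j\|_F,\delta\}=\int_0^\delta\sum_{j=1}^q\Prob(\|\mathcal Sf_j\|_F>s)\,ds\le\int_0^\delta\min\Big\{q,\frac{2\nu}s\Big\}\,ds.
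\end{equation}

Apply Lemma~\ref{lem:trace} to $\bs J$ for each value of $\bs g$, and take expectations. By \eqref{eq:trJ}, \eqref{eq:FJ} and \eqref{eq:small},
\[
\frac S\pi\le\frac{r^2}{4\delta}+\int_0^\delta\min\Big\{q,\frac{2\nu}s\Big\}\,ds.
\]
Put $x:=r\sqrt q/(4\nu)$. If $x\le1$, the choice $\delta=r/(2\sqrt q)$ bounds the right side by $r\sqrt q=4\nu x$, and $x\le\log(1+4x)$ on $[0,1]$ by concavity. If $x>1$, the choice $\delta=r^2/(8\nu)=2\nu x^2/q$ makes the right side equal to
\[
2\nu+2\nu(1+\log x^2)=4\nu\log(ex).
\]
In both cases $S\le4\pi\nu\log(1+4x)$, which is \eqref{eq:chaos}.\qed

\section*{Proof of Theorem~\ref{thm:main}}

For fixed kernel weights, the Cauchy--Schwarz inequality in $\bigoplus_t\mathcal H_t$ evaluates the supremum over the $\bs w_t$ exactly. This gives
\begin{equation}
\label{eq:W}
\Rad(\mathcal F)=\frac{\sqrt R}{nT}\,W,\qquad W:=\E\max_{\bs K\in\mathcal K}\sqrt{\bs\sigma'\bs K\bs\sigma}.
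\end{equation}
The Khintchine--Kahane inequality with its best constant \cite{Latala} states that
\[
\E\Big\|\sum_i\sigma_i\bs v_i\Big\|\ge\frac1{\sqrt2}\Big(\E\Big\|\sum_i\sigma_i\bs v_i\Big\|^2\Big)^{1/2}
\]
for vectors $\bs v_i$ in any normed space. Apply it to the columns of $\bs K^{1/2}$, where $\bs K\in\mathcal K$ has trace $\tau$. This yields $W\ge\sqrt{\tau/2}$, which is the lower bound.

For the upper bound, let $\bs\sigma_t:=(\sigma_t^1,\dots,\sigma_t^n)'$ and define
\begin{equation}
\label{eq:X}
\bs X:=\diag(\bs\sigma_1\bs\sigma_1',\dots,\bs\sigma_T\bs\sigma_T')-\bs I.
\end{equation}
Then $\E\bs X=\bs 0$, $\|\bs X\|_F\le n\sqrt T$, and $\langle\bs K,\bs X\rangle=\bs\sigma'\bs K\bs\sigma-\tr\bs K$ for $\bs K\in\mathcal C$. By Jensen's inequality,
\[
W^2\le\tau+S,\qquad S:=\E\max_{\bs K\in\mathcal K}\langle\bs K,\bs X\rangle.
\]
It remains to bound $S$ by each of the four terms in the minimum.

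We begin by locating $\mathcal K$. As $\bs K_0$ is the projection of $\hat{\bs K}$ onto the convex set $\mathcal C$, every $\bs K\in\mathcal K$ satisfies
\[
\|\bs K-\bs K_0\|_F^2\le\|\bs K-\hat{\bs K}\|_F^2-\rho_0\le\rho-\rho_0.
\]
It also satisfies $\|\bs K\|_F\le\tr\bs K\le\tau$. Hence $\mathcal K$ lies in the ball of radius $r$ around one of the two points $\bs K_0$ and $\bs 0$. Call this point $\bs C$.

The bound $S\le n\tau$ follows from $\bs\sigma_t'\bs K_t\bs\sigma_t\le n\tr\bs K_t$. For the next two terms, let $P$ be the orthogonal projection onto the span of $\mathcal C$. Then
\[
S=\E\max_{\bs K\in\mathcal K}\langle\bs K-\bs C,P\bs X\rangle\le r\,\E\|P\bs X\|_F.
\]
This is at most $nr\sqrt T$. Moreover, every $\bs H$ of unit norm in the span is symmetric and block-diagonal, so $\E\langle\bs H,\bs X\rangle^2=2\sum_{i\ne k}H_{ik}^2\le2$. Summing over an orthonormal basis gives $\E\|P\bs X\|_F^2\le2D$, and hence $S\le r\sqrt{2D}$.

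Finally, discard the pairs $(t,m)$ with $\bs K_t^m=\bs 0$. For each remaining pair, let $\bs B_{t,m}$ have $\bs K_t^m/\|\bs K_t^m\|_F$ as its $t$-th diagonal block and zeros elsewhere, and put $z_{t,m}:=\theta_t^m\|\bs K_t^m\|_F$. Then $\bs K=\bs B_{\bs z}$ and $\|\bs z\|_1\le\tr\bs K\le\tau$, so the feasible $\bs z$ form a compact set. Theorem~\ref{thm:chaos}, with $q\le MT$ and $\nu=\tau$, gives the fourth term.

This proves \eqref{eq:main}. Inequality \eqref{eq:rate} follows on substituting $r\sqrt T=\varepsilon\tau$.\qed

\section*{Proof of Theorem~\ref{thm:lower}}

Take $N$ distinct inputs, and let $k_M(x,y)$ equal $1$ if $x=y$ and $0$ otherwise, so that $\bs I\in\mathcal C$. For $m<M$, let $k_m(x,y):=\xi^m(x)\xi^m(y)$, where the $\xi^m(x)$ are independent uniform signs. Thus $\bs K_t^m=\bs\xi_t^m(\bs\xi_t^m)'$ for independent uniform vectors $\bs\xi_t^m\in\{\pm1\}^n$. By \eqref{eq:W}, it suffices to find a neighborhood with the prescribed parameters, and a realization of the signs, for which $W\ge\frac15\sqrt{\tau(1+\Lambda)}$.

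\paragraph{The neighborhood.}
We take $\hat{\bs K}=\kappa\bs I$. For $\bs K\in\mathcal C$, write $x:=\tr\bs K$ and $\bs K^\circ:=\bs K-(x/N)\bs I$.

If $r\sqrt N\le\tau$, let $\kappa:=(\tau-r\sqrt N)/N\ge0$ and $\rho:=r^2$. Then $\rho_0=0$, and $\bs K$ is feasible exactly when
\[
(x-\kappa N)^2/N+\|\bs K^\circ\|_F^2\le r^2.
\]
In this case put $x_0:=\tau-r\sqrt N/2$.

If $r\sqrt N>\tau$, let $\kappa:=(\tau^2/N-r^2)/(2\tau)<0$ and $\rho:=r^2+\kappa^2N$. Then $\bs K_0=\bs 0$ and $\rho_0=\kappa^2N$, and $\bs K$ is feasible exactly when
\[
x^2/N-2\kappa x+\|\bs K^\circ\|_F^2\le r^2.
\]
In this case put $x_0:=\tau/2$.

In both cases $\rho-\rho_0=r^2$, and the largest feasible trace is $\tau$, attained at $(\tau/N)\bs I$. The parameters therefore have the prescribed values for every realization of the signs. Also, in both cases $x_0\ge\tau/2$, and the conditions $x=x_0$ and $\|\bs K^\circ\|_F^2\le r^2/2$ imply feasibility.

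Now put $\alpha:=\tau/4$, and suppose that $\bs G\in\mathcal C$ satisfies
\begin{equation}
\label{eq:good}
\tr\bs G\le\tau/2,\qquad\|\bs G-(\alpha/N)\bs I\|_F^2\le r^2/2.
\end{equation}
The second condition implies $\|\bs G^\circ\|_F^2\le r^2/2$. Adding a non-negative multiple of $\bs I$ to raise the trace to $x_0$ then produces a feasible matrix. Hence \eqref{eq:good} implies that $\max_{\bs K\in\mathcal K}\bs\sigma'\bs K\bs\sigma\ge\bs\sigma'\bs G\bs\sigma$.

\paragraph{The weights.}
If $\Lambda<7$, then $W\ge\sqrt{\tau/2}\ge\frac14\sqrt{\tau(1+\Lambda)}$ and we are done. Assume that $\Lambda\ge7$, and put
\[
s:=\Lambda/2,\qquad\beta:=\sqrt{s/n}<1,\qquad q:=T(M-1),\qquad\ell:=\log(1+\varepsilon\sqrt M)\ge\Lambda.
\]
Since $e^{10.5}>2^{15}$, we have
\[
\varepsilon^2(M-1)\ge\tfrac12(e^\ell-1)^2\ge\tfrac18e^{2\ell}\ge\tfrac18e^{s+10.5}\ge2^{12}e^s.
\]
It follows that
\begin{equation}
\label{eq:budget}
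e^s/q\le2^{-12}r^2/\tau^2\le2^{-12}.
\end{equation}

Fix $\bs\sigma$. Until the last step, expectations and probabilities refer to the $\bs\xi_t^m$. For $m<M$, let $\bs B_{t,m}$ have $\bs K_t^m/n$ as its $t$-th diagonal block and zeros elsewhere. Its trace and its Frobenius norm both equal $1$. Define
\[
\varphi_{t,m}:=\prod_{i=1}^n\big(1+\beta\sigma_t^i\,\xi^m(x_t^i)\big)\ge0,\qquad\bs G:=\frac\alpha q\sum_{t=1}^T\sum_{m=1}^{M-1}\varphi_{t,m}\bs B_{t,m}\in\mathcal C.
\]
The $q$ summands are independent. With $\bs X$ as in \eqref{eq:X}, direct computation gives
\[
\E\varphi_{t,m}=1,\qquad\E\varphi_{t,m}^2=(1+\beta^2)^n\le e^s,\qquad\E\bs G=\frac\alpha N(\bs I+\beta^2\bs X).
\]

\paragraph{Three estimates.}
First, $\tr\bs G$ has mean $\alpha$ and variance at most $\alpha^2e^s/q$. By Chebyshev's inequality and \eqref{eq:budget}, the first condition in \eqref{eq:good} fails with probability at most $2^{-12}$.

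Second, $\beta^2=s/n\le\varepsilon/2$. Splitting into squared mean and variance, and using \eqref{eq:budget}, we get
\[
\E\Big\|\bs G-\frac\alpha N\bs I\Big\|_F^2\le\frac{\alpha^2\beta^4}T+\frac{\alpha^2e^s}q\le(2^{-6}+2^{-16})\,r^2.
\]
By Markov's inequality, the second condition in \eqref{eq:good} fails with probability at most $2^{-5}+2^{-15}$.

Third, let $Y_{t,m}:=\bs\sigma_t'\bs\xi_t^m/\sqrt n$ and
\[
Z:=\bs\sigma'\bs G\bs\sigma=\frac\alpha q\sum_{t,m}\varphi_{t,m}Y_{t,m}^2.
\]
Then $\E Z=\alpha(1+(n-1)\beta^2)\ge\alpha s$. To bound the variance, consider the probability measure with density proportional to $\varphi_{t,m}^2$. Under it, the $n$ signs $\sigma_t^i\xi^m(x_t^i)$ are independent with mean $2\beta/(1+\beta^2)$. Each has variance at most $1$ and fourth central moment at most $4$. Thus $Y_{t,m}$ has mean in $[0,2\sqrt s]$ and fourth central moment at most $(4n+3n(n-1))/n^2\le4$. Its $L^4$-norm under this measure is therefore at most $2\sqrt s+\sqrt2\le3\sqrt s$. Returning to the original measure,
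\[
\E[\varphi_{t,m}^2Y_{t,m}^4]\le81s^2e^s,\qquad\text{and so}\qquad\Var Z\le81\cdot2^{-12}\alpha^2s^2.
\]
By Chebyshev's inequality, $\Prob(Z<\alpha s/2)\le324\cdot2^{-12}$.

\paragraph{Conclusion.}
The three failure probabilities add up to less than $1/8$. For every $\bs\sigma$, we therefore have
\[
\max_{\bs K\in\mathcal K}\bs\sigma'\bs K\bs\sigma\ge\frac{\alpha s}2=\frac{\tau\Lambda}{16}
\]
with probability at least $7/8$. Averaging over $\bs\sigma$, and using $\Lambda\ge\frac78(1+\Lambda)$, we obtain
\[
\E_{\bs\xi}W\ge\frac7{32}\sqrt{\tau\Lambda}\ge\frac15\sqrt{\tau(1+\Lambda)}.
\]
Some realization of the signs attains at least this value.\qed

\bigskip

The last result justifies the comparison made in Section~\ref{sec:earlier}.

\begin{proposition}
\label{prop:old}
The quantity $\mathfrak B$ in \eqref{eq:old} satisfies
\[
\frac{\sqrt R}{nT}\big(\tau+r\sqrt{2D}\big)^{1/2}\le\sqrt{\frac2T}\,\mathfrak B.
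\]
\end{proposition}

\begin{proof}
The matrix $\bs V\bs A^\dagger\bs V'$ represents the projection $P$ onto the span of $\mathcal C$, and its trace is $D$. Put $r_1:=(\rho-\|\hat{\bs K}-P\hat{\bs K}\|_F^2)^{1/2}$. Substituting into \eqref{eq:old} gives $\mathfrak B=\frac1n\sqrt{RU/T}$, where
\[
U:=\tr(P\hat{\bs K})+\tfrac14\big(\|P\bs I\|_F^2+2D\big)+r_1^2\ge\tr(P\hat{\bs K})+r_1\sqrt{\|P\bs I\|_F^2+2D}.
\]
Every $\bs K\in\mathcal K$ satisfies $\|\bs K-P\hat{\bs K}\|_F\le r_1$. Hence $\tr\bs K\le\tr(P\hat{\bs K})+r_1\|P\bs I\|_F$, and so $\tau\le U$.

Next, let $\bs H:=P\hat{\bs K}-\bs K_0$. By Pythagoras' theorem, $r_1^2=\|\bs H\|_F^2+\rho-\rho_0\ge\|\bs H\|_F^2+r^2$. The Cauchy--Schwarz inequality now gives
\[
U\ge\tr\bs K_0+\langle\bs H,P\bs I\rangle+\|\bs H\|_F\|P\bs I\|_F+r\sqrt{2D}\ge r\sqrt{2D}.
\]
Thus $\tau+r\sqrt{2D}\le2U$, which is the claim.
\end{proof}

\end{document}
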